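# A Short Proof of ADMM Convergence for the Extended Joint Hub Graphical Lasso with Finite Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended joint hub graphical lasso (EDOHA) of Xu, Jiang and Jiang estimates several related networks by an alternating direction method of multipliers (ADMM). Their main theorem states that the optimization problem has a solution and that the ADMM objective values converge to the optimal value. We give a short, self-contained proof that uses no saddle point, duality theorem or fixed-point theory. The only assumption is that the optimal value is finite. This assumption is absent from the original statement, but it is necessary for a solution to exist. It holds whenever all sample variances and tuning parameters are positive. The proof also shows that the objective errors are square summable.

## Author summary

Convergence of ADMM is usually proved by finding an optimal Lagrange multiplier and then showing that the distance to a primal-dual solution decreases. For EDOHA the multiplier can be avoided. An infeasible point is made feasible by adjusting its sparse component, at a cost controlled by the triangle inequality. When the optimal value is finite, applying this observation to averages of the iterates gives convergence of the objective values themselves.

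## Introduction

Penalized Gaussian likelihoods are widely used to recover interaction networks from omics data. Tan et al. [1] model highly connected nodes by splitting the precision matrix into a sparse part and a hub part. Xu, Jiang and Jiang [2] extend this to several classes whose hubs may differ. Theorem 1 of [2] asserts that their problem has a solution and that their ADMM iteration approaches its optimal value.

The objective of this paper is to prove that theorem with as little machinery as possible. Several general analyses of ADMM are available. Boyd et al. [3] use a Lyapunov function centred at a saddle point of the Lagrangian. Chen et al. [4] point out that solvability of the subproblems must also be checked. Davis and Yin [5] bound the objective error from both sides by means of a fixed point of a nonexpansive operator. To apply these analyses to EDOHA, one must first find a minimizer and then obtain a multiplier from a constraint qualification and a duality theorem. Ouyang et al. [6] and Lu and Yang [7] give inequalities that need no optimal multiplier, but these concern averaged iterates. Ryu et al. [8] replace the saddle point by strong duality; their corresponding lemma for Douglas–Rachford splitting controls the averages and the lower limit of the objective values.

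Our proof removes the duality step and still gives convergence of the whole sequence of objective values. The constraint residuals of ADMM telescope, so averaging bounds the *sum* of the objective errors from below by an expression of degree one in the iterates. The classical one-step inequality bounds the same sum from above by a negative quadratic expression. Comparing the two bounds proves convergence.

## Materials and methods

### The general formulation for EDOHA

There are $K$ classes and $d$ features. Class $k$ has sample size $n_k>0$ and positive semidefinite sample covariance matrix $S^{(k)}$. The variable is $X=(\Theta,Z,V)$. Each component is a $K$-tuple of real $d\times d$ matrices, and $\Theta^{(k)}$ and $Z^{(k)}$ are symmetric. All inner products and unmarked norms are Frobenius.

Write $M_\circ=M-\operatorname{diag}(M)$, let $\|M\|_1$ be the sum of the absolute values of the entries, and let $\|M\|_{1,2}$ be the sum of the Euclidean norms of the columns. For tuning parameters $\lambda_1,\dots,\lambda_5\ge0$, put

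$$
\begin{aligned}
g(Z)&=\lambda_1\sum_k\|Z^{(k)}_\circ\|_1+\lambda_2\sum_{k<k'}\|Z^{(k)}_\circ-Z^{(k')}_\circ\|_1,\\
h(V)&=\lambda_3\sum_k\|V^{(k)}_\circ\|_1+\lambda_4\sum_k\|V^{(k)}_\circ\|_{1,2},\\
h_1(V)&=\lambda_5\sum_{k<k'}\|V^{(k)}_\circ-V^{(k')}_\circ\|_1 .
\end{aligned}
$$

These three functions are seminorms. Define

$$
\Phi(X)=\sum_k n_k\big(\operatorname{tr}(S^{(k)}\Theta^{(k)})-\log\det\Theta^{(k)}\big)+g(Z)+h(V),
$$

with $\Phi(X)=+\infty$ unless every $\Theta^{(k)}$ is positive definite. This function is convex and lower semicontinuous. Let $R$ be the linear map

$$RX=\Theta-Z-V-V^T,$$

taken class by class, and let $\Psi$ be $0$ on $\ker R$ and $+\infty$ elsewhere. The EDOHA problem, which is (3) in [2], is

$$
\min\ \Phi(X)+h_1(U)+\Psi(\tilde X)\qquad\text{subject to}\quad X=\tilde X,\quad V=U. \tag{1}
$$

Here $U$ is the variable written $\tilde{\tilde V}$ in [2]. Let $p^*$ be the infimum in (1). Equivalently, $p^*$ is the infimum over $\ker R$ of

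$$J(X)=\Phi(X)+h_1(V).$$

### The ADMM algorithm for EDOHA

Fix $\rho>0$. The algorithm, which is (11) in [2], has dual variables $W$ and $\tilde W_V$. Set

$$
AX=(X,V),\qquad y=(\tilde X,U),\qquad u=(W,-\tilde W_V),\qquad G(y)=\Psi(\tilde X)+h_1(U).
$$

The updates of $\tilde X$ and $U$ do not involve each other, so the five updates in [2] are exactly

$$
\begin{cases}
X_{t+1}=\operatorname{argmin}_X\ \Phi(X)+\frac\rho2\|AX-y_t+u_t\|^2,\\[2pt]
y_{t+1}=\operatorname{argmin}_y\ G(y)+\frac\rho2\|AX_{t+1}-y+u_t\|^2,\\[2pt]
u_{t+1}=u_t+AX_{t+1}-y_{t+1}.
\end{cases} \tag{2}
$$

Every eigenvalue of $\Theta^{(k)}$ is at most $\|X\|$. With $N=d\sum_kn_k$, it follows that

$$
\sum_kn_k\log\det\Theta^{(k)}\le N\log\|X\| \tag{3}
$$

for positive definite $\Theta^{(k)}$. Since also $\|AX\|\ge\|X\|$ and $G\ge0$, both subproblems in (2) are coercive. They are lower semicontinuous and strictly convex, so the iteration is well defined. For $t\ge1$ its objective value is the finite number

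$$p_t=\Phi(X_t)+h_1(U_t)+\Psi(\tilde X_t)=\Phi(X_t)+G(y_t).$$

## Results

### Existence and convergence

**Theorem 1.** *Assume $p^*>-\infty$. Then problem (1) has a solution, and for every $\rho>0$ and every starting point the iterates (2) satisfy $p_t\to p^*$. Moreover, $\sum_{t\ge1}(p_t-p^*)^2<\infty$.*

Existence is proved in S1 Text and convergence in S2 Text.

**Remark 1.** *Theorem 1 of [2] is stated without the assumption $p^*>-\infty$. If $p^*=-\infty$, no solution exists. Thus the theorem above proves the original statement in every instance in which that statement is true.*

### Conditions for a finite optimal value

The next result shows that the assumption can fail, and gives a simple test for it.

**Proposition 1.** *If $S^{(k)}_{ii}=0$ for some $i$ and $k$, then $p^*=-\infty$. If all $S^{(k)}_{ii}>0$, $\lambda_1>0$ and $\lambda_3+\lambda_4>0$, then $p^*>-\infty$.*

The proof is in S3 Text. The sufficient condition allows singular covariance matrices. It covers the whole grid of tuning parameters used in [2], provided that no feature is constant within a class.

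## Discussion

The proof uses a compactness argument, the triangle inequality, Jensen's inequality and first-order optimality for the two subproblems. Compared with the saddle-point proofs [3–5], it needs no Lagrangian, constraint qualification, separation theorem or monotone Lyapunov function. The proof in [2] is in a separate supplement that was not available to us, so our comparison is with these published analyses.

Several ingredients are known. S1 Text is the usual recession argument [9]; related existence results for the graphical lasso and other penalties are in [10, 11]. Inequality (5) is an instance of exact penalization by a Lipschitz constant [12]. Lemma 2 combines two inequalities from Appendix A of [3], and close relatives appear in [5, 8]. Summing such inequalities against a primal comparison point is done in [6–8], and Jensen's inequality is used there in [6, 7] to treat averaged iterates.

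The step we have not seen elsewhere is to use the averaged bound (4) to control the original iterates, as in (9), and so obtain convergence of $p_t$ without a multiplier. This step relies on the fact that the constraint can be restored by changing a variable with a Lipschitz penalty. It does not replace the general theory of ADMM. It does apply unchanged to any seminorms $g$, $h$ and $h_1$ for which $p^*$ is finite.

## Supporting information

### S1 Text. The proof that a solution exists.

Put

$$
P(X)=g(Z)+h(V)+h_1(V),\qquad H(X)=P(X)+\sum_kn_k\operatorname{tr}(S^{(k)}\Theta^{(k)}),
$$

so that $J=H-\sum_kn_k\log\det\Theta^{(k)}$. Since $P$ is a seminorm,

$$\mathcal N=\{X\in\ker R:\ \Theta=0,\ P(X)=0\}$$

is a subspace, and adding an element of $\mathcal N$ does not change $J$. It therefore suffices to minimize $J$ on the closed cone

$$C=\{X\in\ker R\cap\mathcal N^\perp:\ \Theta^{(k)}\succeq0\text{ for all }k\}.$$

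We claim that $H>0$ on $C\setminus\{0\}$. Both terms of $H$ are nonnegative on $C$. If $H(X)=0$ for a nonzero $X\in C$, then $P(X)=0$, and $\Theta\ne0$ because $X\notin\mathcal N$. Let $E=(I,I,0)\in\ker R$. As $s\to\infty$,

$$J(E+sX)\le H(E)-\sum_kn_k\log\det(I+s\Theta^{(k)})\to-\infty,$$

which contradicts $p^*>-\infty$.

By the claim, homogeneity and compactness of the unit sphere, $H(X)\ge c\|X\|$ on $C$ for some $c>0$. By (3), $J(X)\ge c\|X\|-N\log\|X\|$ on $C\setminus\{0\}$. So the lower semicontinuous function $J$ is coercive on $C$ and has a minimizer $X^*$. Then $X^*$ and $y^*=AX^*$ solve (1). ∎

### S2 Text. The proof that the objective values converge.

The map $(D,F)\mapsto g(RD)+h_1(F)$ is a seminorm on a finite-dimensional space. Choose $L\ge0$ such that

$$g(RD)+h_1(F)\le L\|(D,F)\|\qquad\text{for all }D,F.$$

**Lemma 1.** *For integers $0\le a<b$,*

$$
\sum_{t=a+1}^{b}(p_t-p^*)\ge-L\|u_b-u_a\|. \tag{4}
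$$

*Proof.* Take any $X=(\Theta,Z,V)$ and any $y=(\tilde X,U)$ with $R\tilde X=0$. The point $X'=(\Theta,Z+RX,V)$ lies in $\ker R$, and $RX=R(X-\tilde X)$. The triangle inequality for $g$ and $h_1$ gives

$$
\begin{aligned}
p^*\le J(X')&\le\Phi(X)+G(y)+g\big(R(X-\tilde X)\big)+h_1(V-U)\\
&\le\Phi(X)+G(y)+L\|AX-y\|.
\end{aligned} \tag{5}
$$

Apply (5) to the average $(\bar X,\bar y)$ of $(X_t,y_t)$ over $a<t\le b$. By convexity, $\Phi(\bar X)+G(\bar y)$ is at most the average of the $p_t$. By the last line of (2), $A\bar X-\bar y=(u_b-u_a)/(b-a)$. Multiplying by $b-a$ gives (4). ∎

Now put $w_t=(y_t-y^*,\,u_t)$ and $\delta_t=w_{t+1}-w_t$.

**Lemma 2.** *For $t\ge1$,*

$$
p_{t+1}-p^*\le-\rho\langle w_{t+1},\delta_t\rangle. \tag{6}
$$

*Proof.* Suppose $\xi$ minimizes $\varphi+q$, where $\varphi$ is convex and $q$ is differentiable. Comparing $\xi$ with $\xi+s(\zeta-\xi)$ and letting $s\downarrow0$ gives

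$$\varphi(\xi)-\varphi(\zeta)\le\langle\nabla q(\xi),\zeta-\xi\rangle .$$

Write $\delta_t=(\Delta y,\Delta u)$, so that $AX_{t+1}=y_{t+1}+\Delta u$. Applied to the two subproblems in (2), this inequality yields

$$
\Phi(X_{t+1})-\Phi(X^*)\le-\rho\langle u_{t+1}+\Delta y,\ y_{t+1}-y^*+\Delta u\rangle, \tag{7}
$$

$$
G(y_j)-G(y)\le\rho\langle u_j,\ y_j-y\rangle\qquad\text{for all }j\ge1\text{ and all }y. \tag{8}
$$

Adding (7) to (8) with $(j,y)=(t+1,y^*)$ gives

$$p_{t+1}-p^*\le-\rho\langle w_{t+1},\delta_t\rangle-\rho\langle\Delta y,\Delta u\rangle.$$

Adding the two cases $(j,y)=(t+1,y_t)$ and $(j,y)=(t,y_{t+1})$ of (8) gives $\langle\Delta y,\Delta u\rangle\ge0$. This proves (6). ∎

*Proof of convergence.* We have $2\langle w_{t+1},\delta_t\rangle=\|w_{t+1}\|^2-\|w_t\|^2+\|\delta_t\|^2$. For $T\ge2$, sum (6) over $1\le t<T$ and compare with (4):

$$
-L\big(\|w_T\|+\|w_1\|\big)\le\sum_{t=2}^T(p_t-p^*)\le\frac\rho2\Big(\|w_1\|^2-\|w_T\|^2-\sum_{t=1}^{T-1}\|\delta_t\|^2\Big).
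$$

With $m=L/\rho$, this rearranges to

$$
(\|w_T\|-m)^2+\sum_{t=1}^{T-1}\|\delta_t\|^2\le(\|w_1\|+m)^2. \tag{9}
$$

Hence $(w_t)$ is bounded and $\sum_t\|\delta_t\|^2<\infty$. Finally, (4) with $(a,b)=(t,t+1)$ and (6) give

$$
-L\|\delta_t\|\le p_{t+1}-p^*\le\rho\|w_{t+1}\|\,\|\delta_t\|.
$$

So the errors $p_t-p^*$ are square summable, and in particular $p_t\to p^*$. ∎

### S3 Text. The proof of Proposition 1.

Suppose $S^{(k)}_{ii}=0$. Start from $E=(I,I,0)$ and add $s>0$ to the $(i,i)$ entries of $\Theta^{(k)}$ and $Z^{(k)}$. The point stays in $\ker R$, and $J$ decreases by $n_k\log(1+s)$. Hence $p^*=-\infty$.

Now suppose that all $S^{(k)}_{ii}>0$, $\lambda_1>0$ and $\lambda_3+\lambda_4>0$. Let $X\in C$ satisfy $H(X)=0$. Then $P(X)=0$, so every $Z^{(k)}$ and $V^{(k)}$ is diagonal, and hence so is every $\Theta^{(k)}$. The trace term of $H$ also vanishes, which forces $\Theta=0$. Thus $X\in\mathcal N\cap\mathcal N^\perp=\{0\}$. This proves the claim in S1 Text without assuming $p^*>-\infty$. The last paragraph of S1 Text then gives a minimizer, so $p^*$ is finite. ∎
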